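\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RS}{\operatorname{RS}_0}
\newcommand{\Rp}{R_0^{\mathrm{pub}}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cL}{\mathcal L}
\newcommand{\sP}{\mathsf P}
\newcommand{\sF}{\mathsf F}
\title{Prior-free zero-error external information complexity\\ is not additive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We show that the prior-free zero-error external information complexity $B(f)$
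violates the direct-sum property by a polynomial factor. For every sufficiently
large power of two $r$ there is a total Boolean function $f_r$, on inputs of
$2^{\Theta(r)}$ bits, with $B(f_r)=\Theta(r^3)$. Yet $t\ge r2^r$ instances of
$f_r$ can be computed by a zero-error public-coin protocol whose expected
communication is $O(tr^2\log r)$ on every input. This rate is within a constant
factor of the fractional-cover bound. Thus external information does not
determine worst-case amortized zero-error communication, even up to constant
factors, and direct sum fails polynomially for the Las Vegas communication
complexity of total Boolean functions. The earlier counterexamples for external
information hold for a fixed prior.
\end{abstract}

\section{Basic notions and notation}
\label{sec:model}

\subsection{Information and communication}
We use the conventions of Wunderlich~\cite{Wun}. Alice holds $x$, Bob holds $y$,
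and $f$ is a total function on a finite set $\mathcal X\times\mathcal Y$. A
protocol is \emph{fully correct} if on each input it halts with probability one,
with a transcript that determines $f(x,y)$. Public coins, if present, belong to
the transcript. For a prior $\mu$ put
\[
 b_\mu(f)=\inf_\Pi I_\mu(XY;T),\qquad B(f)=\max_\mu b_\mu(f),
\]
where $\Pi$ ranges over fully correct private-coin protocols and $T$ is the
transcript. Restricting $\Pi$ to deterministic protocols defines $Z(f)$.

Let $\Rp(f)$ be the least worst-input expected length of a fully correct
public-coin protocol, and let $D(f)$ be the deterministic communication
complexity. The rectangle-size bound $\RS(f)$ is the maximum over $\mu$ of
$\min_R\log(1/\mu(R))$, with $R$ ranging over monochromatic rectangles. It is
the logarithm of the fractional cover number. The task $f^{\times t}$ asks for
the values of $f$ on all of $t$ input pairs. We have
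\begin{gather}
 \RS(f)\le B(f)\le Z(f)\le\Rp(f)\le D(f),\label{eq:chain}\\
 t\RS(f)\le B(f^{\times t})\le tB(f);\label{eq:product}
\end{gather}
see \cite[Sections~3 and~8]{Wun} and \cite{KKN}. For $Z\le\Rp$, fix the coins
and bound the entropy of a transcript by its expected length.

The inputs on which a private-coin protocol can produce a given transcript form
a rectangle. If the two inputs are independent, they remain independent given
any partial transcript.

\subsection{Tools}
Logarithms are binary, $D(P\Vert P')$ is relative entropy, and $\|P-P'\|$ is
total variation distance. We use three standard facts.
\begin{enumerate}[label=(I\arabic*),itemsep=0pt]
\item\label{I1} $\|P-P'\|\le\sqrt{D(P\Vert P')}$.
\item\label{I2} If $P'(\mathcal E)\le2^{-k}$, then
 $P(\mathcal E)\le(D(P\Vert P')+1)/k$.
\item\label{I3} If $V_1,\dots,V_n$ are independent given $W$, then
 $\sum_iI(V_i;T\mid W)\le I(V_1\cdots V_n;T\mid W)$.
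\end{enumerate}

\begin{lemma}[Braverman and Rao {\cite[Theorem~2.1]{BR}}]
\label{lem:BR}
Suppose that a sender knows a distribution $P$ on a finite set and a receiver
knows a distribution $P'$ on the same set. For $0<\zeta<1$ there is a public-coin
protocol with expected communication $O(D(P\Vert P')+\log(1/\zeta)+1)$ in which
the sender outputs a sample with law exactly $P$. Conditional on any value of
this sample, the receiver outputs the same value with probability more than
$1-\zeta$.
\end{lemma}

\section{Results and related work}
\label{sec:results}
Wunderlich \cite[Section~8]{Wun} derives conditional communication bounds from
the hypothesis $B(f^{\times t})=tB(f)$, and from its weakening
$B(f^{\times t})\ge c\,tB(f)$, for a particular $3\times3$ function. He points
out that the known counterexamples to additivity fix the prior and therefore do
not decide the question for $B$. We show that neither hypothesis holds for
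general $f$.

\begin{theorem}[Polynomial failure of additivity]
\label{thm:main}
For every sufficiently large power of two $r$ there is a total Boolean function
$f_r$, with inputs of $2^{\Theta(r)}$ bits, such that
\[
 B(f_r)=\Theta(r^3),\qquad D(f_r)=\Theta(r^3),\qquad
 \RS(f_r)=\Theta(r^2\log r),
\]
and, for every $t\ge1$,
\begin{equation}
\label{eq:upper}
 \Rp(f_r^{\times t})=O(tr^2\log r+r^32^r).
\end{equation}
In particular, for $t\ge r2^r$ both $B(f_r^{\times t})$ and
$\Rp(f_r^{\times t})$ are $\Theta(tr^2\log r)$. All implied constants are
absolute.
\end{theorem}

\begin{corollary}[No direct-sum theorem above the exponent $2/3$]
\label{cor:exponent}
Let $\Phi$ be any of $B$, $Z$, and $\Rp$. For all constants $\lambda>2/3$ and
$a,b>0$, the inequality
\begin{equation}
\label{eq:exponent}
 \Phi(f^{\times t})\ge t\bigl[a\Phi(f)^\lambda-b\log(n+2)\bigr]
\end{equation}
fails for some $n$ and $t$ and some total Boolean function $f$ on $n$-bit inputs.
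\end{corollary}
\begin{proof}
Take $f=f_r$ and $t=r2^r$. By \eqref{eq:chain}, the left side is
$O(tr^2\log r)$. The right side is $\Omega(tr^{3\lambda})$ for large $r$.
\end{proof}

For $\lambda=1/2$ and suitable $a,b$, inequality \eqref{eq:exponent} is true. It
follows from \eqref{eq:product}, the rounding of fractional covers, and the
simulation of Aho, Ullman, and Yannakakis \cite{AUY,FKNN,KKN}.

\subsection{Related literature}
For AND, the amortized zero-error communication and the external information are
both $\log3$ \cite{AC,BGPW}. Braverman conjectured that the two quantities agree
up to constant factors for every function and every prior; see \cite[(9)]{BM}.
Kol, Moran, Shpilka, and Yehudayoff refuted the version in which correctness is
required only on the support of the prior \cite{KMSY}.

The closest earlier result is due to Braverman and Minzer \cite{BM}. They obtain
a near-quadratic gap under all-input correctness, for a fixed prior. Their inputs
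carry a hint that names a certificate and is cheap to decode only when many
instances are processed together. We take this idea from them. In their
construction the function ignores the hint, and it is the prior that makes the
hint truthful. A worst-case input need not contain a useful hint, so the gap does
not carry over to $B$ or $\Rp$.

For deterministic communication, Feder, Kushilevitz, Naor, and Nisan found
savings for partial functions \cite{FKNN}, and Mackenzie and Saffidine found a
constant-factor saving for total functions \cite{MS}. With bounded error, direct
sum fails for a fixed prior \cite{GKR,RaoSinha}, and for a search problem it fails
without a prior \cite{GKRext}. Gao, Yao, and Zhou recently showed that, in the
distributional bounded-error setting, $t$ instances save at most a factor
$O(\log t)$ \cite{GYZ}. The saving in Theorem~\ref{thm:main} at $t=r2^r$ is
$\Theta(\log t/\log\log t)$.

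Several ingredients below are adapted from earlier work. A hidden level, a noisy
walk across it, and the comparison with a fooling distribution come from Ganor,
Kol, and Raz \cite{GKR} and Rao and Sinha \cite{RaoSinha}. Our voting array plays
the role of the back pointers of Ambainis et al.\ \cite{ABB}, and our records are
a form of cheat sheet \cite{ABK}. The distribution of the sets follows Bar-Yossef
et al.\ \cite{BJKS}. Lemma~\ref{lem:clip} is a variant of \cite[Lemma~3.8]{BM}.

\subsection{Contribution and limitations}
Without a prior, hints may be corrupt. Certifying that a hint is intact would
require a zero-error equality test on very long strings. We avoid this test by
making a single fault in a hint as useful as all the hints together. The location
of the fault selects a small sample of the input, and the function is defined so
that reading this sample suffices. Few samples are misleading for any given
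witness, so a one-input only has to certify the absence of a few faults. For this
to work, the number of possible faults must be polynomial in the number of levels
of a hint. We therefore replace the exponentially large trees of
\cite{GKR,RaoSinha} by an additive encoding.

The lower bound needs a direct sum over $r^2$ hints, although direct sum fails
for these same hints when their number is large. Lemma~\ref{lem:hide} supplies it.
A hint stays hidden unless its secret level enters a short list that one party
can compute, and placing a constant fraction of the levels in such lists costs
$\Omega(r)$ bits per hint.

The exponent $2/3$ is not shown to be optimal. The input length and the number of
instances are exponential in $r$, and the samples are chosen by a probabilistic
argument. We do not decide additivity for the $3\times3$ function of \cite{Wun}.

\paragraph{Organization.}
Section~\ref{sec:function} defines $f_r$. Section~\ref{sec:upper} gives the
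protocol for many instances, and Section~\ref{sec:lower} the lower bound for one
instance. Two lemmas used in the lower bound are proved in the appendices.

\section{The separating function}
\label{sec:function}
Throughout, $r$ is a sufficiently large power of two, and
\[
 m=r^2,\qquad h=2^r,\qquad K=r^4,\qquad \kappa=m(1+2\log r).
\]
Let $G$ be the additive group $\F_2^{\log K}$, and regard $[r]$ as a subset of
$G$. Identify $[m]$ with $\mathbb Z_m$. Let $\F$ be the field with $2^\kappa$
elements.

Alice's input consists of an array $\alpha\in\mathbb Z_m^{m\times r}$ and, for
each \emph{component} $i\in[m]$, a set $U_i\subseteq[r]$, a vector
$\gamma_i\in\F^4$, and a \emph{share} $H_i$ as defined below. Bob holds
corresponding objects $\alpha',U_i',\gamma_i',H_i'$. Component $i$ is
\emph{empty} if $U_i\cap U_i'=\varnothing$.

\subsection{Hints, checks, and samples}
A share is a triple $H=(e,u,M)$. Here $e\in\{0,1\}^h$ and $u\in G^{h+1}$, and $M$
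has entries $M_{j,g,k}\in G$ for $1\le j<k\le h+1$ and $g\in G$. In Alice's shares
$e$ has odd weight, and in Bob's shares $e'$ has even weight. Each restriction
concerns one party only, so the inputs still form a product set. They can be
encoded bijectively by $2^{\Theta(r)}$ bits.

Write $M_j$ for the entries with first index $j$, and put
\[
 P_{j,g}=(u_k+M_{j,g,k})_{j<k\le h+1}.
\]
The pair $(H_i,H_i')$ is the \emph{hint} of component $i$. A level $j\in[h]$ is
\emph{flagged} if $e_j\ne e_j'$. With $c=u_j+u_j'$, the \emph{conditions at level
$j$} are as follows.
\begin{enumerate}[label=(H\arabic*),itemsep=0pt]
\item\label{H1} $u_k=u_k'$ for all $k<j$.
\item\label{H2} $M_l=M_l'$ for all $l\ne j$.
\item\label{H3} $P_{j,c}$ and $P_{j,c}'$ agree in every entry except possibly the
 last.
\item\label{H4} The sum of their last entries lies in $U_i\cap U_i'$.
\end{enumerate}
A \emph{check} specifies a component, a level, and either condition \ref{H4} or
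one of the equations between two elements of $G$ that make up
\ref{H1}--\ref{H3}. It is \emph{violated} if its level is flagged and its
condition fails. A given check can be evaluated with $O(\log r)$ bits of
communication. There are at most $2mKh^3\le2^{4r}$ checks.

We assign to each check $\chi$ a \emph{sample} $S_\chi$, which is a sequence of
$64r$ elements of $[m]$. Call $\chi$ \emph{misleading} for $\Gamma\subseteq[m]$
if fewer than $16r$ terms of $S_\chi$ lie in $\Gamma$.

\begin{lemma}
\label{lem:samples}
The samples can be chosen so that every $\Gamma$ with $|\Gamma|\ge m/2$ has fewer
than $r$ misleading checks.
\end{lemma}
\begin{proof}
Choose all terms independently and uniformly. By Hoeffding's inequality, a given
check is misleading for $\Gamma$ with probability at most $e^{-8r}$. The
probability that some $\Gamma$ has $r$ misleading checks is at most
$2^m(2^{4r}e^{-8r})^r<1$.
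\end{proof}

\subsection{Definition and three subroutines}
Fix such samples. Fix also a bijection between $\F$ and the set of \emph{records}
$(\Gamma,(k_l)_{l\in[m]},(s_l)_{l\in[m]})$, where $\Gamma\subseteq[m]$ and
$k_l,s_l\in[r]$.

\begin{definition}
The function $f=f_r$ has value one if and only if, for some component $i$, the
record $\langle\gamma_i,\gamma_i'\rangle=(\Gamma,(k_l),(s_l))$ satisfies all of
the following.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item\label{F1} Component $i$ is empty.
\item\label{F2} $s_l\in U_l\cap U_l'$ for every $l\ne i$.
\item\label{F3} $|\Gamma|\ge m/2$, and $\alpha_{l,k_l}+\alpha'_{l,k_l}=i$ for
 every $l\in\Gamma$.
\item\label{F4} In the components other than $i$, no check that is misleading for
 $\Gamma$ is violated.
\end{enumerate}
\end{definition}

Say that a row of $\alpha+\alpha'$ \emph{votes} for each value occurring in it.
Condition \ref{F3} exhibits at least $m/2$ rows that vote for $i$.

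Since $e$ and $e'$ have different parities, binary search on parities finds a
flagged level with $2r$ bits. Call the level found in this way \emph{canonical}.
A component is \emph{sound} if \ref{H1}--\ref{H4} hold at its canonical level.

\begin{lemma}
\label{lem:sub}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If both parties know an empty component, they can compute $f$
 deterministically with $O(r^2\log r)$ bits.
\item The same holds if both know a violated check.
\item There is a public-coin \emph{inspection} of a component $i$ that uses
 $O(r)$ bits and always returns an element of $U_i\cap U_i'$ or a violated check.
 On an unsound component it returns a violated check with probability at least
 $1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $i$ is empty, then no other component satisfies \ref{F2}. The parties
exchange $\gamma_i$ and $\gamma_i'$ and test \ref{F2} and \ref{F3}, using
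$O(m\log r)$ bits. If these hold, \ref{F4} involves fewer than $r$ checks.

(b) Let $\chi$ be violated in component $i_0$. The parties exchange the rows of
$\alpha$ and $\alpha'$ listed in $S_\chi$, using $O(r^2\log r)$ bits. The
\emph{candidates} are $i_0$ and all values that receive votes from at least $16r$
of these rows, counted with multiplicity. Each row casts at most $r$ votes, so
there are at most $4r+1$ candidates. The parties exchange the sets of all
candidates. If one is empty, they apply (a), and otherwise they output zero.

To see that this is correct, suppose that $i\ne i_0$ satisfies
\ref{F1}--\ref{F4}. By \ref{F4}, $\chi$ is not misleading for $\Gamma$. By
\ref{F3}, $i$ is then a candidate.

(c) The parties find the canonical level $j$ and exchange $u_j$ and $u_j'$.
Conditions \ref{H1}--\ref{H3} now say that two binary strings of length
$2^{O(r)}$, one known to each party, are equal. The parties compare the parities
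of a public random subset of the positions. If the strings differ, the parities
differ with probability $1/2$, and binary search then finds a violated check.
If the parities agree, the parties evaluate \ref{H4}. This gives a common element
or a violated check.
\end{proof}

\section{The protocol for many instances}
\label{sec:upper}
We first describe a very long protocol for one instance, in which each party can
predict almost all of the other's messages. We then run $t$ copies together.

\subsection{A noisy walk through a hint}
The \emph{walk} on component $i$ produces common symbols $z_1,z_2,\ldots\in G$.
At level $k$ the parties compute
\[
 \xi_k=u_k+\sum_{j<k}M_{j,z_j,k},\qquad
 \xi_k'=u_k'+\sum_{j<k}M'_{j,z_j,k}.
\]
For $k\le h$, a fresh public coin declares level $k$ a \emph{test} with
probability $1/r$. Put $\theta=1/h$ at a test and $\theta=1/r$ otherwise. Each
party sends its symbol, except that with probability $\theta$ it substitutes a
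uniform element of $G$. We call these messages \emph{noisy}, and all other
messages \emph{plain}. The sum of the two noisy messages is $z_k$.

If $z_k\ne0$ at a test, the walk stops with an \emph{alarm} and fails. If no
alarm occurs, the parties exchange $\xi_{h+1}$ and $\xi'_{h+1}$ and verify whether
their sum lies in $U_i\cap U_i'$. The walk \emph{succeeds} if it does.

\begin{lemma}
\label{lem:walk}
On a sound component the walk fails with probability at most $5/r$.
\end{lemma}
\begin{proof}
Let $J$ be the canonical level and $c=u_J+u_J'$. Exclude three events: a
substitution occurs at some test, a substitution occurs at $J$, and $J$ is a
test. Their probabilities are at most $2/r$, $2/r$, and $1/r$.

By \ref{H1} and \ref{H2}, $\xi_k=\xi_k'$ for $k<J$, and $\xi_J+\xi_J'=c$. Hence
$z_J=c$. For $k>J$, condition \ref{H2} shows that $\xi_k+\xi_k'$ is entry $k$ of
$P_{J,c}+P'_{J,c}$, whatever the other $z_j$ are. So \ref{H3} excludes an alarm,
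and \ref{H4} gives success.
\end{proof}

The one-instance protocol treats the components in order. It walks on each
component and inspects it if the walk fails. As soon as an inspection returns a
violated check, it finishes by Lemma~\ref{lem:sub}(b). If this never happens, a
common element has been verified in every component, and the output is zero.

Fix any input. The expected number of inspections of sound components is at most
$5m/r=5r$. Each inspection of an unsound component is the last inspection with
probability at least $1/2$, so their expected number is at most two. The plain
messages therefore have expected total length
\begin{equation}
\label{eq:plain}
 O(m\log r)+(5r+2)\,O(r)+O(r^2\log r)=O(r^2\log r).
\end{equation}

Let $\Delta$ count the levels $k\le h$, over all walks, that are reached with
$\xi_k\ne\xi_k'$. Each such level raises an alarm with conditional probability at
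least $(1-2/h)/r\ge1/(2r)$. Each alarm causes an inspection. Thus
$\E\Delta\le2r(5r+2)$.

Let $N$ and $N'$ be the laws of the two noisy messages at a level, given the past
and the test coin. If $\xi_k=\xi_k'$, they are equal. Otherwise both
$D(N\Vert N')$ and $D(N'\Vert N)$ are at most $\log(K/\theta)$. The average of
this bound over the test coin is at most
$\log(Kr)+r^{-1}\log(Kh)=O(\log r)$. Summing over all levels reached gives
\begin{equation}
\label{eq:div}
 \E\sum\bigl(D(N\Vert N')+D(N'\Vert N)\bigr)=O(r^2\log r).
\end{equation}

\subsection{Running the copies together}
\begin{proposition}
\label{prop:upper}
The bound \eqref{eq:upper} holds for every $t\ge1$.
\end{proposition}
\begin{proof}
Run $t$ independent copies of the one-instance protocol, synchronized by component
and level. For each component, level, and speaker, combine the $t$ noisy messages
into one element of $G^t$. A copy that is not walking contributes a uniform dummy
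symbol. Transmit this element by Lemma~\ref{lem:BR}. As the distribution $P'$, the
receiver uses the law of his or her own combined message at that level. There are
$n_0=2mh$ transmissions, and we take $\zeta=n_0^{-3}$.

Each party follows its own view of the walks. After level $h$ of each component,
Alice announces which copies raised an alarm in her view, and both parties act on
her announcement. This adds at most $m$ plain bits per copy. Plain messages are
sent unchanged. Every output rests only on facts about the actual inputs that were
verified by plain messages. Hence the protocol is fully correct, even when
transmissions err.

The sender's sample always has exactly the intended law. A history without a
transmission error is therefore no more probable than it is in the uncompressed
runs. Relative entropy adds over product distributions. By \eqref{eq:plain} and
\eqref{eq:div}, error-free histories contribute $O(tr^2\log r)$ to the expected
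sum of divergences and plain message lengths.

Some transmission errs with probability at most $n_0^{-2}$. In every history,
each divergence is at most $t\log(Kh)$ and the plain messages have length
$O(tr^3)$. Histories with an error therefore contribute $O(t)$. The additive
terms of Lemma~\ref{lem:BR} contribute $O(n_0\log n_0)=O(r^32^r)$.
\end{proof}

\section{The lower bound for one instance}
\label{sec:lower}

\subsection{The hard prior}
Define a law $q$ on hints as follows. Choose a level $J\in[h]$ and Alice's share
$H$ independently and uniformly. Obtain $e'$ from $e$ by flipping bit $J$. Put
$u_k'=u_k$ for $k<J$ and $M_l'=M_l$ for $l\ne J$. Choose the rest of $H'$
uniformly and independently. Write
\[
 \sigma=\bigl(J,e,(u_k)_{k<J},(M_l)_{l\ne J}\bigr)
\]
for the common part, which is a function of the hint. Given $\sigma$, the two
shares are independent. Moreover, $u_J$ and the $K$ strings $P_{J,g}$ are then
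independent and uniform, and the same holds for Bob.

For $s\in[r]$, define $p_s$ by keeping the law of $(\sigma,u_J,u_J')$ and, for each
value of this triple, conditioning $q$ on
\begin{equation}
\label{eq:plant}
 P_{J,c}=P'_{J,c}+(0,\dots,0,s),\qquad c=u_J+u_J'.
\end{equation}
Under $p_s$, each share by itself is still uniform and independent of $J$. If
$s\in U_i\cap U_i'$, a hint in the support of $p_s$ violates no check of
component~$i$.

Under the prior $\mu$ the components are independent. In component $i$, a uniform
element $s_i\in[r]$ is put into both sets, and the hint is drawn from $p_{s_i}$.
Every other element of $[r]$ independently receives a uniformly random
\emph{owner}, Alice or Bob. A fair \emph{membership coin} decides whether it
enters its owner's set. It never enters the other set. The arrays and all vectors
$\gamma_i,\gamma_i'$ are uniform and independent of everything else. No component
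is empty, so $f=0$ on the support of $\mu$.

Let $J_i$ and $\sigma_i$ refer to the hint of component $i$. Let $W_i$ consist of
$s_i$, the owners, and this hint, and put $W=(W_1,\dots,W_m)$.

\begin{proposition}
\label{prop:lower}
$b_\mu(f)=\Omega(r^3)$.
\end{proposition}

\subsection{Three lemmas}
Consider a finite protocol tree with a positive \emph{reference law} $Q$ on its
leaves. Let $Q(w)$ be the mass below a node $w$. For a private-coin protocol on
this tree, write
\[
 \Pr[w\text{ is reached}\mid x,y]=Q(w)\,a_w(x)\,a_w'(y).
\]
The factor $a_w(x)$ is the product, over Alice's moves on the path to $w$, of her
transition probability divided by that of $Q$. The factor $a'_w(y)$ is defined
likewise for Bob. The protocol is \emph{$C$-bounded} if $a_w(x),a_w'(y)\le2^C$ for
all nodes and inputs. On each input its transcript law then has divergence at most
$2C$ from $Q$. Consequently
\begin{equation}
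\label{eq:2C}
 I(V;T\mid V')\le2C
\end{equation}
under every input law, for all variables $V,V'$ sampled together with the inputs.
Fixing part of the input preserves $C$-boundedness.

\begin{lemma}[Bounded likelihoods]
\label{lem:clip}
Let $\Pi$ be a fully correct private-coin protocol with external information $I$
under a prior $\mu$, and let $C\ge1$. There is a $C$-bounded protocol with the
following property. Under $\mu$, with probability at least $1-3(I+1)/C$, its
transcript is a terminal transcript that $\Pi$ can produce on the actual input.
\end{lemma}

\begin{lemma}[Hiding lemma]
\label{lem:hide}
Let $C$ be a positive integer, and consider a $C$-bounded protocol whose input is
one hint $(H,H')$. There is a list $\cL(H,T)\subseteq[h]$, defined from $Q$ and
Alice's factors alone, and a list $\cL'(H',T)\subseteq[h]$, defined from $Q$ and
Bob's factors alone, with the following properties.
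\begin{enumerate}[label=(\alph*)]
\item Under any law of $(H,T)$ in which $H$ is uniform and
 $\Pr[T\mid H]\le2^CQ(T)a_T(H)$, we have $\E|\cL|\le16KC^2$. The corresponding
 statement holds for $\cL'$.
\item For every $s\in[r]$, the laws of $(\sigma,T)$ under $p_s$ and $q$ satisfy
\[
 \|p_s(\sigma,T)-q(\sigma,T)\|
 \le2p_s(J\in\cL)+2p_s(J\in\cL')+60\sqrt{C/K}.
\]
\end{enumerate}
\end{lemma}

These are proved in Appendices~\ref{app:clip} and~\ref{app:hide}. Neither bound
depends on the length of the protocol. The third lemma is standard.

\begin{lemma}[Dense sets]
\label{lem:dense}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If the densities of $A,A'\subseteq\F^4$ have product at least $|\F|^{-2}$,
 then the inner product takes every value on $A\times A'$.
\item Let $A,A'\subseteq\mathbb Z_m^n$ each have density at least $2^{-n/8}$, and
 let $i\in\mathbb Z_m$. Then some $\alpha\in A$ and $\alpha'\in A'$ have sum $i$
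 in at least $n/2$ coordinates.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a nontrivial additive character $\psi$, the matrix
$\psi(\langle\gamma,\gamma'\rangle)$ has orthogonal rows and norm $|\F|^2$. Its
sum over $A\times A'$ has absolute value at most
$|\F|^2\sqrt{|A||A'|}\le|A||A'|/|\F|$. In the Fourier formula for the number of
pairs with a given inner product, the $|\F|-1$ nontrivial terms therefore cannot
cancel the trivial one.

(b) Let $d$ be the mean Hamming distance from a uniform point to $A$. By the
bounded-differences inequality \cite{McD}, $A$ has density at most
$e^{-2d^2/n}$. Hence $d\le n/4$. The same holds for $(i,\dots,i)-A'$. These two
sets thus contain points at distance at most $n/2$.
\end{proof}

\subsection{The transcript does not locate the common element}
Let $\varepsilon$ be a sufficiently small negative power of two, and put
$C=\varepsilon r^3$. To prove Proposition~\ref{prop:lower}, suppose that a fully
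correct protocol $\Pi$ has external information at most $\varepsilon C$ under
$\mu$. From now on $T$ is the transcript of the $C$-bounded protocol given by
Lemma~\ref{lem:clip}. Implied constants are absolute, and $o(1)$ refers to
$r\to\infty$ with $\varepsilon$ fixed.

Fixing all inputs other than the hint of component $i$, Lemma~\ref{lem:hide}
defines lists $\cL_i(X,T)$ and $\cL_i'(Y,T)$. Under $\mu$, the share $H_i$ is
uniform given the rest of $X$. Also $\Pr[T\mid X]\le2^CQ(T)a_T(X)$. Part (a) of
that lemma and Markov's inequality give
\[
 \mu\bigl(|\cL_i|>\sqrt h\bigr)\le16KC^2/\sqrt h=o(1).
\]
The levels $J_1,\dots,J_m$ are independent, uniform, and jointly independent of
$X$. By \ref{I3} and \eqref{eq:2C}, $\sum_iI(J_i;XT)\le2C$. If $J_i$ were
independent of $(X,T)$, the event $\{J_i\in\cL_i,\ |\cL_i|\le\sqrt h\}$ would have
probability at most $2^{-r/2}$. Thus \ref{I2} yields
\begin{equation}
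\label{eq:listed}
 \frac1m\sum_i\mu(J_i\in\cL_i)\le\frac{2C/m+1}{r/2}+o(1)=4\varepsilon+o(1).
\end{equation}
The same bound holds for Bob's lists.

Choose $i\in[m]$ and an ordered pair of distinct elements $s,k\in[r]$ uniformly.
Let $\omega$ consist of all $W_l$ with $l\ne i$, together with the owners of the
elements of $[r]\setminus\{s,k\}$ in component $i$. For bits $b,b'$, define an
experiment $\sP^{sk}_{bb'}$ as follows. In component $i$, put $s$ into both sets,
put $k$ into $U_i$ if and only if $b=1$, and put $k$ into $U_i'$ if and only if
$b'=1$. Draw the hint of this component from $p_s$, and draw everything else as in
$\mu$. Define $\sF^{sk}_{bb'}$ in the same way, but draw that hint from $q$.

Distances between experiments will refer to the law of $(\omega,\sigma_i,T)$.
Write $\approx$ when the average distance over $(i,s,k)$ is
$O(\sqrt\varepsilon)+o(1)$. For $bb'\ne11$, the experiment $\sP^{sk}_{bb'}$ is
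$\mu(\,\cdot\mid s_i=s)$ conditioned on an event of probability at least $1/4$.
Hence
\begin{equation}
\label{eq:dom}
 \sP^{sk}_{bb'}(\mathcal E)\le4\mu(\mathcal E\mid s_i=s)
 \qquad\text{for all events $\mathcal E$ and } bb'\ne11.
\end{equation}

\begin{lemma}
\label{lem:close}
$\sP^{sk}_{00}\approx\sP^{ks}_{00}$.
\end{lemma}
\begin{proof}
Given $W$, the $m(r-1)$ membership coins are independent. By \ref{I3} and
\eqref{eq:2C}, the transcript carries on average at most
$2C/(m(r-1))=O(\varepsilon)$ bits about one of them. By \ref{I1}, the two values of
that coin give laws of $(W,T)$ at average distance $O(\sqrt\varepsilon)$.
Considering the two possible owners of $k$, we obtain
\[
 \sP^{sk}_{00}\approx\sP^{sk}_{10},\qquad \sP^{sk}_{00}\approx\sP^{sk}_{01}.
\]
Next, apply Lemma~\ref{lem:hide}(b) after fixing $\omega$ and all inputs other
than the hint of component $i$. Averaging, and using \eqref{eq:listed},
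\eqref{eq:dom}, and $C/K=o(1)$, gives
\[
 \sP^{sk}_{bb'}\approx\sF^{sk}_{bb'}\qquad(bb'\ne11).
\]
Under $\sF^{sk}_{bb'}$ the two inputs are independent given $(\omega,\sigma_i)$.
Alice's conditional law does not depend on $b'$, and Bob's does not depend on $b$.
The conditional transcript law therefore has the form $Q(T)A_b(T)A'_{b'}(T)$.
Apply the inequality $(1-vv')_+\le(1-v)_++(1-v')_+$ with $v=A_1/A_0$ and
$v'=A_1'/A_0'$, and take expectations under $\sF^{sk}_{00}$. This gives
\[
 \|\sF^{sk}_{00}-\sF^{sk}_{11}\|
 \le\|\sF^{sk}_{00}-\sF^{sk}_{10}\|+\|\sF^{sk}_{00}-\sF^{sk}_{01}\|.
\]
The three displays together imply $\sP^{sk}_{00}\approx\sF^{sk}_{11}$. The same
holds with $s$ and $k$ exchanged. Finally, $\sF^{sk}_{11}=\sF^{ks}_{11}$.
\end{proof}

\subsection{Full correctness separates the two experiments}
Fix $(i,s,k)$ and a value of $(\omega,T)$. If $T$ is a terminal transcript of
$\Pi$ with output zero, let $\mathcal X_T\times\mathcal Y_T$ be its rectangle in
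$\Pi$. Otherwise let both sets be empty. Let $O$ and $O'$ be the elements of
$[r]\setminus\{s,k\}$ that $\omega$ assigns to Alice and to Bob in component $i$.

Call $x\in\mathcal X_T$ \emph{compatible} if $U_i\subseteq\{s\}\cup O$ and, for
every $l\ne i$, its share $H_l$ is the one recorded in $\omega$ and $s_l\in U_l$.
Call an array $\alpha$ \emph{flexible} if the vectors $\gamma_i$ that occur with
it in compatible inputs have density at least $1/|\F|$. Let $\mathcal A$ be the
set of pairs $(\omega,T)$ for which the flexible arrays have density at least
$2^{-r^3/8}$. Define $\mathcal A'$ in the same way for Bob, with the requirement
$U_i'\subseteq\{k\}\cup O'$.

\begin{lemma}
\label{lem:disjoint}
The sets $\mathcal A$ and $\mathcal A'$ are disjoint.
\end{lemma}
\begin{proof}
Suppose that $(\omega,T)$ lies in both. By Lemma~\ref{lem:dense}(b), there are
flexible arrays $\alpha,\alpha'$ whose sum equals $i$ in at least half of its
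$r^3$ entries. At least $m/2$ rows then vote for $i$. Form a record from these
rows, a position of $i$ in each, and the elements $s_l$ in $\omega$. Fill its
unused entries arbitrarily. By Lemma~\ref{lem:dense}(a), there are compatible
inputs $x,y$ with these arrays for which $\langle\gamma_i,\gamma_i'\rangle$ is
this record.

On $(x,y)$, component $i$ is empty, because $\{s\}\cup O$ and $\{k\}\cup O'$ are
disjoint. Conditions \ref{F2} and \ref{F3} hold by construction. Every component
$l\ne i$ has $s_l\in U_l\cap U_l'$ and a hint in the support of $p_{s_l}$. It has
no violated check, so \ref{F4} holds. Thus $f(x,y)=1$, although $\Pi$ can output
zero on $(x,y)$.
\end{proof}

\begin{lemma}
\label{lem:rich}
On average over $(i,s,k)$, both $\sP^{sk}_{00}(\mathcal A)$ and
$\sP^{ks}_{00}(\mathcal A')$ are at least $1-O(\varepsilon)-o(1)$.
\end{lemma}
\begin{proof}
We treat $\mathcal A$; the other case is symmetric. If
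$(\omega,T)\notin\mathcal A$, one of three events occurs in $\sP^{sk}_{00}$.

The first is that Alice's actual input is not compatible. This means that it lies
outside $\mathcal X_T$. Since $f=0$ on the support of $\mu$, Lemma~\ref{lem:clip}
and \eqref{eq:dom} bound the average probability by $O(\varepsilon)+o(1)$.

The second is that her input is compatible but her array is not flexible. Then
$\gamma_i$ lies in a set of density less than $2^{-\kappa}$ that is determined by
$(i,s,k,\omega,\alpha,T)$. Under $\mu$, the vectors $\gamma_i$ are independent and
uniform given $(W,\alpha)$, so $\sum_iI(\gamma_i;T\mid W\alpha)\le2C$. By
\ref{I2} and \eqref{eq:dom}, the average probability is at most
$4(2C/m+1)/\kappa=o(1)$.

The third is that her array is flexible, while the flexible arrays have density
less than $2^{-r^3/8}$. If $T$ were drawn from $Q$ independently of everything
else, this would have probability at most $2^{-r^3/8}$. By $C$-boundedness, its
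actual probability is at most $2^{2C-r^3/8}=o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
By Lemmas~\ref{lem:disjoint} and~\ref{lem:rich}, the average distance between
$\sP^{sk}_{00}$ and $\sP^{ks}_{00}$ is at least $1-O(\varepsilon)-o(1)$. For small
$\varepsilon$ and large $r$, this contradicts Lemma~\ref{lem:close}. Hence
$b_\mu(f)\ge\varepsilon^2r^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The parties can exchange all their sets. They then output zero if no component is
empty, and otherwise apply Lemma~\ref{lem:sub}(a). So $D(f)=O(r^3)$.
Proposition~\ref{prop:lower} and \eqref{eq:chain} now determine $B(f)$ and $D(f)$.
Proposition~\ref{prop:upper} is \eqref{eq:upper}. Together with \eqref{eq:chain}
and \eqref{eq:product}, it gives $\RS(f)=O(r^2\log r)$.

For the reverse bound, make component $1$ empty, fix the other components in the
support of $\mu$, and make every entry of $\alpha+\alpha'$ equal to $1$. Let
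$\gamma_1,\gamma_1'$ be independent and uniform, and fix everything else. Then $f$
is a nonconstant function of $\langle\gamma_1,\gamma_1'\rangle$. By
Lemma~\ref{lem:dense}(a), every monochromatic rectangle has mass less than
$2^{-2\kappa}$. Hence $\RS(f)\ge2\kappa=\Omega(r^2\log r)$. The statement for
$t\ge r2^r$ follows from \eqref{eq:chain}, \eqref{eq:product}, and
\eqref{eq:upper}.
\end{proof}

\section{Discussion and open problems}
For one instance of $f_r$, external information is as large as deterministic
communication, up to a constant factor. Under repetition it falls to the order of
the fractional-cover bound. In particular, the correlation penalty in the general
inequality $B(f^{\times t})\ge t[b_\mu(f)-I_\mu(X;Y)]$ of \cite{Wun} cannot be
exchanged for the loss of a constant factor, even at a maximizing prior. Applying
Theorem~\ref{thm:main} to powers of two $t$ also shows that some
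$g=f_r^{\times2^j}$ satisfies $B(g^{\times2})<2B(g)$.

The supremum of the exponents $\lambda$ for which \eqref{eq:exponent} holds lies
between $1/2$ and $2/3$, and its value remains open. So does the problem of
Braverman and Minzer \cite[Open Problem~1.6]{BM} of expressing amortized zero-error
communication through a single instance.

\appendix

\section{Bounded likelihoods}
\label{app:clip}
\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Truncate $\Pi$ at a depth by which it has halted with probability at least
$1-1/C$ under $\mu$. Let $Q$ be the law of the truncated transcript, and delete
the nodes of $Q$-mass zero. Define the factors $a_w,a_w'$ of $\Pi$ relative to
$Q$.

Run the truncated protocol under $\mu$. Given the input and the past, each move
increases $\log a_w$ or $\log a_w'$ in expectation by a relative entropy. These
increments are nonnegative, and their expected total is at most $I$. Let $\tau$ be
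the first node with $a_\tau>2^C$, or the leaf if there is none. Then
$\E\log a_\tau\le I$. The process $1/a_w$ is a supermartingale, so the negative
part of $\log a_\tau$ has expectation at most $\E[1/a_\tau]\le1$. Therefore
\[
 \Pr[a_\tau>2^C]\le(I+1)/C,
\]
and the same holds for Bob.

For an arbitrary input $x$, let $a_w^*=a_w$ if Alice's factor is at most $2^C$
along the whole path to $w$, and let $a_w^*=0$ otherwise. We construct factors
$\hat a_w$ with $a_w^*\le\hat a_w\le2^C$. They equal one at the root and are
unchanged by Bob's moves. At the children $v$ of a node $w$ owned by Alice, put
\[
 \hat a_v=a_v^*+\vartheta(2^C-a_v^*),
\]
where $\vartheta\in[0,1]$ is chosen so that $\sum_vQ(v\mid w)\hat a_v=\hat a_w$.
This is possible because
\[
 \sum_vQ(v\mid w)a_v^*\le a_w^*\le\hat a_w\le2^C.
\]
When $\hat a_w>0$, Alice moves to $v$ with probability
$Q(v\mid w)\hat a_v/\hat a_w$. Treat Bob in the same way.

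The new protocol is $C$-bounded. On each input, it produces a transcript $T$ with
probability at least $Q(T)a_T^*(x)a_T'^*(y)$. Sum this over the terminal
transcripts of $\Pi$ and average over $\mu$. The result is the probability that
the truncated protocol halts with neither factor ever exceeding $2^C$. This is at
least $1-1/C-2(I+1)/C$.
\end{proof}

\section{The hiding lemma}
\label{app:hide}

\subsection{The lists and their size}
Let $\rho$ be the law of $(H,T)$ when Alice's share is uniform, Alice follows the
protocol, and Bob's moves are drawn from $Q$. Thus $\rho(T\mid H)=Q(T)a_T(H)$.
Put
\[
 \mathcal F_j=(e,M,u_1,\dots,u_{j-1}),\qquad
 \ell_j(g)=K\rho(u_j=g\mid\mathcal F_j,T).
\]
Level $j\in[h]$ is \emph{exposed} if $\ell_j(g)>4$ for some $g$. This event is
determined by $(\mathcal F_j,T)$. Let $E$ be the set of exposed levels.

Level $j$ is \emph{marked} at a node $w$ if $\rho(j\in E\mid H,w)\ge1/2$. Let
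$\cL(H,T)$ be the set of levels marked at some node on the path to $T$. Define
$\cL'$ symmetrically. A mark is Alice's forecast of exposure when she plays on
against $Q$. It remains on her list however the actual conversation continues.

\begin{proof}[Proof of Lemma~\ref{lem:hide}(a)]
Expectations are under $\rho$ until the last step. Put
\[
 \phi_j=\frac1K\sum_g\sqrt{\ell_j(g)}
       =1-\frac1{2K}\sum_g\Bigl(\sqrt{\ell_j(g)}-1\Bigr)^2,
 \qquad \Lambda=\prod_{j=1}^h\ell_j(u_j).
\]
Then $\phi_j\le1$, and $\phi_j\le\exp(-1/(2K))$ for $j\in E$. Since
$\E[\ell_j(u_j)^{-1/2}\mid\mathcal F_j,T]=\phi_j$, we have
$\E[\Lambda^{-1/2}\prod_j\phi_j^{-1}]=1$.

Let $\bar a_j$ be the uniform average of $a_T$ over the shares with the given value
of $\mathcal F_j$. The product $\Lambda$ telescopes to
$\bar a_{h+1}/\bar a_1\le2^C/\bar a_1$. Moreover $\E[1/\bar a_1]\le1$, because
$\rho(T\mid\mathcal F_1)=Q(T)\bar a_1$. H\"older's inequality gives
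\[
 \E\exp\frac{|E|}{3K}\le\E\prod_j\phi_j^{-2/3}
 \le\Bigl(\E\Bigl[\Lambda^{-1/2}\prod_j\phi_j^{-1}\Bigr]\Bigr)^{2/3}
    (\E\Lambda)^{1/3}\le2^{C/3}.
\]
Using $z^C\le C^C\exp z$ for $z\ge0$, we obtain $(\E|E|^C)^{1/C}\le4KC$.

We pass from $E$ to $\cL$ by a moment argument of the kind used in \cite{Gar}.
Number the elements of $\cL$ in the order in which they are first marked, breaking
ties by level. The number $n(j)$ given to $j$ is determined by $H$ and the node at
which $j$ is first marked. At that node, $j\in E$ has conditional probability at
least $1/2$. Therefore
\[
 \frac1C\E|\cL|^C\le\E\sum_{j\in\cL}n(j)^{C-1}
 \le2\E\sum_{j\in\cL\cap E}n(j)^{C-1}\le2\E\bigl[|E|\,|\cL|^{C-1}\bigr].
\]
By H\"older's inequality,
$(\E|\cL|^C)^{1/C}\le2C(\E|E|^C)^{1/C}\le8KC^2$.

The law in (a) is at most $2^C\rho$ pointwise. Under that law, the $C$-th moment of
$|\cL|$ is thus at most $(16KC^2)^C$, and its mean is at most $16KC^2$.
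\end{proof}

\subsection{Conditioning on an equality}
\begin{lemma}
\label{lem:equal}
Let $\tau$ be the transcript of a private-coin protocol on independent inputs
$H,H'$, and let $\nu$ be the joint law. Let $V=V(H)$ and $V'=V'(H')$ be uniform on
the same finite set. Put $\nu^==\nu(\,\cdot\mid V=V')$. Then
\[
 \|\nu^=(H,\tau)-\nu(H,\tau)\|\le\sqrt{I_\nu(V;\tau)}+\sqrt{I_\nu(V';\tau)}.
\]
\end{lemma}
\begin{proof}
Let $\beta_\tau$ be the density of $V'$ given $\tau$, relative to the uniform law.
The inputs are independent given $\tau$, so
$\nu^=(H,\tau)=\nu(H,\tau)\beta_\tau(V)$. The distance is therefore
$\E_\nu(1-\beta_\tau(V))_+$. This integrand lies in $[0,1]$. By \ref{I1},
replacing $V$ with an independent uniform variable changes its expectation by at
most $\sqrt{I_\nu(V;\tau)}$. After the replacement, the expectation is the
distance of $(V',\tau)$ from the product of its marginals. Apply \ref{I1} again.
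\end{proof}

\subsection{Comparison with the fooling distribution}
\begin{proof}[Proof of Lemma~\ref{lem:hide}(b)]
The law of $\sigma$ is the same under $p_s$ and $q$. We fix $\sigma$ throughout and
average over it at the end. Write $p=p_s$, $v=u_J$, and $v'=u_J'$. The pair
$(v,v')$ is uniform under both laws.

Call a node $w$ \emph{hot for Alice} if $q(u_J=v\mid w)>16/K$ for her actual value
$v$. Define \emph{hot for Bob} in the same way with $v'$. Let $\tau$ be the first
node that is hot for either party, or the leaf if there is none. For each fixed
$(v,v')$, this is the transcript of a protocol.

\smallskip\noindent\emph{Step 1: the stopped protocol says little about the two
strings in \eqref{eq:plant}.}
Work under $q$. Order $G$, and put $R_g=P'_{J,g+v'}$, so that $P'_{J,c}=R_v$. The
strings $R_g$ are functions of Bob's share. They are independent and uniform given
$(v,v')$. For a node $w$ owned by Bob, let $T_w$ be the bit he sends there, and put
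\[
 \iota_w(g,g')=I(R_g;T_w\mid w,\ v'=g',\ R_{<g}).
\]
The shares are independent given $w$. Thus Alice's moves carry no conditional
information about $R$, and conditioning on $v$ does not change $\iota_w$. The
chain rule gives
\[
 I(R_v;\tau\mid v,v')\le I(R_v;\tau\mid v,v',R_{<v})
 =\sum_{g,g'}\sum_wq(v=g\mid w)\,q(w,v'=g')\,\iota_w(g,g').
\]
The inner sum is over Bob's nodes at which the stopped protocol for $(g,g')$
continues. At these nodes $q(v=g\mid w)\le16/K$. Insert this bound and extend the
sum to all of Bob's nodes. Since $\sum_g\iota_w(g,g')=I(R;T_w\mid w,v'=g')$, we get
\[
 I(P'_{J,c};\tau\mid v,v')\le\frac{16}K\,I(R;T\mid v')\le\frac{32C}K.
\]
The same bound holds for $P_{J,c}$.

Apply Lemma~\ref{lem:equal} to the two sides of \eqref{eq:plant} for each
$(v,v')$, and average. With $\eta=2\sqrt{32C/K}$, this gives
\begin{equation}
\label{eq:stopped}
 \|p(v,v',H,\tau)-q(v,v',H,\tau)\|\le\eta,
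\end{equation}
and likewise with $H'$ in place of $H$.

\smallskip\noindent\emph{Step 2: a hot node is likely to mark $J$.}
Under $q$, the law of Alice's share given $w$ is $\rho(\,\cdot\mid\sigma,w)$. Here
conditioning $\rho$ on $\sigma$ means fixing the entries of $H$ listed in
$\sigma$. These entries are determined by $\mathcal F_J$. Conditioning further on
$(\mathcal F_J,T)$ and using the definition of exposure, we find
\[
 \rho(u_J=g,\ J\notin E\mid\sigma,w)\le4/K\qquad(g\in G).
\]
If $w$ is hot for Alice when $v=g$, it follows that
$\rho(J\notin E\mid\sigma,w,u_J=g)\le1/4$. By Markov's inequality, a share drawn
from $\rho(\,\cdot\mid\sigma,w,u_J=g)$ marks $J$ at $w$ with probability at least
$1/2$. This is also the law of $H$ under $q$ given $v=g$, any value of $v'$, and
$\tau=w$. Together with \eqref{eq:stopped}, this shows
\[
 q(\tau\text{ is hot for Alice})
 \le2q(\text{Alice marks $J$ at }\tau)\le2p(J\in\cL)+2\eta.
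\]
The symmetric bound holds for Bob.

\smallskip\noindent\emph{Step 3: removing the stop.}
Whether $\tau$ is hot is determined by $(v,v',\tau)$. If it is not hot, then
$T=\tau$. For every set $\mathcal E$ of leaves, \eqref{eq:stopped} therefore gives
\[
 q(T\in\mathcal E)\le q(\tau\in\mathcal E,\ \tau\text{ not hot})+q(\tau\text{ hot})
 \le p(T\in\mathcal E)+\eta+q(\tau\text{ hot}).
\]
By Step~2, $\|p(T)-q(T)\|\le2p(J\in\cL)+2p(J\in\cL')+5\eta$. Finally,
$5\eta\le60\sqrt{C/K}$.
\end{proof}

\end{document}
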